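# PROVABLY STRONG FORMULATIONS FOR UNCAPACITATED LOT-SIZING WITH CHANGEOVER COSTS

Claude

*Autonomous unpublished manuscript*

We consider uncapacitated lot-sizing of $I$ items over $T$ periods on one machine. Production and storage costs are of Wagner–Whitin type, changeover costs are sequence-dependent and constant over time, setups carry over, and any number of changeovers is allowed in a period. Start-up inequalities for sets of items are shown to give a polynomial formulation with integrality gap $O(\log\min\{I,T\})$, even when the changeover costs are asymmetric. For symmetric costs the gap is $O(\log\log\min\{I,T\})$. Both bounds come with polynomial rounding algorithms, the second randomized. Finally, we show that the gap can be $\Omega(\log\log IT)$ for asymmetric costs, and that without the Wagner–Whitin condition no comparable approximation exists unless P = NP.

---

When several items share a machine, the cost of a changeover depends on the item just finished as well as on the next one, and it often differs in the two directions. We ask whether such costs admit a mixed integer formulation whose linear relaxation is provably close to the optimum.

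Let $N=\{1,\dots,I\}$ be the items. At any moment the machine is set up for one item, of which it can produce any amount. A changeover from $i$ to $j$ costs $q_{ij}\ge0$, including any start-up cost for $j$. The machine may pass through an item without producing it, so we can assume that $q$ satisfies the triangle inequality, with $q_{ii}=0$.

The demands $d_{it}$, production costs $p_{it}$ and storage costs $h_{it}$ are nonnegative. Except in Proposition 8, we impose the *Wagner–Whitin condition* $p_{it}+h_{it}\ge p_{i,t+1}$. The cost
$$H_{itl}=d_{il}(p_{it}+h_{it}+\dots+h_{i,l-1})$$
of meeting demand $(i,l)$ from period $t\le l$ is then nonincreasing in $t$. The basic variables and constraints are

$$\begin{aligned}
\min\ &\sum_{i,j,t}q_{ij}v_{ijt}+\sum_{i,t,l}H_{itl}w_{itl}\\
&x_{i,t-1}+\sum_jv_{jit}=x_{it}+\sum_jv_{ijt}&&\text{for all }i,t\\
&\sum_{t\le l}w_{itl}=1&&\text{for all }i,l\text{ with }d_{il}>0\\
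&x,v,w\ge0,\quad x,v\text{ integer.}
\end{aligned}\tag{1}$$

Here $x_{it}$ indicates the setup at the end of period $t$, $v_{ijt}$ counts changeovers, and $w_{itl}$ is the fraction of $d_{il}$ produced in $t$ (zero for $t>l$). The initial setup $x_0$ is given. Section 1 supplies the constraints linking $w$ to $(x,v)$.

Wolsey (1989) introduced start-up inequalities for one item, whose facility location form is tight (see also Van Hoesel, Wagelmans and Wolsey 1994). He applied them item by item to the changeover model of Karmarkar and Schrage (1985) and obtained integer solutions on all four test problems. That model permits one item per period and also charges for remaining set up. We treat neither feature: ours is the uncapacitated form of the large-period model of Haase (1996).

For symmetric $q$, reversing time gives an offline case of *service with delay* (Azar et al. 2017). The best ratio known to us is $O(\log I)$, from the online algorithm of Touitou (2023). If the machine must also return to a depot in every period, one obtains inventory routing. For that problem Bosman and Olver (2020), improving on Nagarajan and Shi (2016), achieve $O(\log\log\min\{I,T\})$. For asymmetric costs with carry-over we know of no earlier polylogarithmic guarantee. The difficulty is that two cheap schedules for different demands cannot simply be superimposed, because there may be no cheap way back from one to the other.

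Section 1 gives the formulation, and Section 2 reduces its rounding to a problem with time windows. Section 3 proves the logarithmic bound for arbitrary $q$, which is the main result. Section 4 proves the doubly logarithmic bound for symmetric $q$. Section 5 contains two lower bounds. Throughout, $\nu=\max\{4,\min\{I,T\}\}$.

## 1. START-UP INEQUALITIES FOR SETS OF ITEMS

Regard changeovers as arcs on $N$. Let $\delta^-(S)$ and $\delta^+(S)$ be the arcs entering and leaving $S\subseteq N$. For an interval of periods $J=[k,m]$, put $v_J=\sum_{t\in J}v_t$ and
$$e_J(S)=x_{k-1}(S)+v_J(\delta^-(S))=x_m(S)+v_J(\delta^+(S)).$$
The two expressions agree by flow conservation. Together they show that $e_J(S)$ does not decrease when $J$ is enlarged. Let **SET** denote (1) with the inequalities
$$\sum_{t\in J}w_{itl}\le e_J(S)\qquad\text{for all demands }(i,l),\text{ intervals }J\text{ and sets }S\ni i.\tag{2}$$

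For $S=\{i\}$ these are the counterpart of inequalities (7) of Wolsey (1989). For $|J|=1$ they are connectivity constraints within a period, as in Guimarães, Klabjan and Almada-Lobo (2014). Related cuts appear in discrete lot-sizing (Gicquel and Minoux 2015) and, for initial intervals, in latency problems (Friggstad and Swamy 2020).

**Proposition 1.** *SET is a correct formulation. Its linear relaxation has a polynomial separation algorithm and an extended formulation of polynomial size.*

**Proof.** In a schedule $e_J(S)$ is an integer. If it is zero, the machine is outside $S$ throughout $J$. Hence (2) is valid.

Conversely, take an integer solution and a period $t$. In the multigraph $v_t$, the component containing the starting item has an Euler trail that ends at the final item. Inequality (2), with $J=\{t\}$ and $S$ the complement of this component, forbids production of any other item. The remaining arcs can be dropped.

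For fixed $(i,l,J)$, separating (2) is a minimum cut problem. As in Martin (1991), its cuts can therefore be replaced by one set of flow variables. ∎

Both the sets and the intervals are needed.

**Proposition 2.** *If (2) is imposed only when $|S|=1$ or $|J|=1$, the integrality gap can be at least $T$, with three items and symmetric costs.*

**Proof.** Let $q_{12}=q_{21}=0$, let every other changeover cost 1, and let $p=h=0$. The machine starts on item 3, and the only demand is $d_{1T}$. The optimum is 1. Set $v_{311}=1/T$ and, for all $t$,
$$v_{12t}=v_{21t}=x_{1t}=w_{1tT}=1/T,\qquad x_{3t}=1-1/T.$$
This point satisfies the stated inequalities and costs $1/T$. ∎

## 2. A REDUCTION TO TIME WINDOWS

Fix a rational solution of the linear relaxation of SET. For arc costs $c$ and an arc vector $u$, write $c(u)=\sum c_{ij}u_{ij}$. Put $\lambda_t=q(v_t)$ and $\Lambda=\sum_t\lambda_t$. For any quantity indexed by periods, an expression such as $\lambda(J)$ denotes its sum over $J$.

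We first assign windows to demands, following Nagarajan and Shi. A demand $r=(i,l)$ has item $i_r=i$, weights $w_r(t)=w_{itl}$ and *window*
$$W_r=\Big\{t\in[1,l]:H_{itl}\le4\sum_sH_{isl}w_{isl}\Big\}.$$
This is an interval, and $w_r(W_r)\ge3/4$ by Markov's inequality. To represent the initial setup, add a period 0 with $v_0=0$ and $x_{-1}=x_0$. Add also a dummy demand for the initial item, with window $\{0\}$ and weight 1 there.

A *plan* is a list of visits $(i,t)$ with nondecreasing periods. Its cost is the sum of $q$ over consecutive items. It *serves* $r$ if it visits $i_r$ during $W_r$.

Suppose a plan of cost at most $\alpha\Lambda$ serves every demand. Start it at the visit serving the dummy demand, and move any later visits of period 0 to period 1. The resulting schedule costs at most $\max\{\alpha,4\}$ times the fractional solution. It is therefore enough to find cheap plans.

We say that $W_r$ *precedes* $W_{r'}$ if every period of $W_r$ is earlier than every period of $W_{r'}$.

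**Proposition 3.** *Let $W_r\subseteq J$ and $i_r\in S$.*

a. *We have $e_J(S)\ge3/4$.*

b. *If $W_r$ precedes $W_{r'}\subseteq J$ and $i_{r'}\notin S$, then $v_J(\delta^+(S))\ge1/2$.*

**Proof.** Part a follows from (2). For b, split $J$ into $J_1$ and $J_2$ after the last period $m$ of $W_r$. By a,
$$\tfrac32\le e_{J_1}(S)+e_{J_2}(N\setminus S)=x_m(N)+v_J(\delta^+(S))=1+v_J(\delta^+(S)).\qquad∎$$

Both rounding algorithms buy a collection of arcs for each member of a nested family of intervals. We now bound such a sum.

Let $u_0,\dots,u_T$ be nonnegative arc vectors. Put $\Lambda_u=\sum_tq(u_t)$ and
$$\omega_t=q(u_t)+\Lambda_u/(T+1),$$
or $\omega_t=1$ if $\Lambda_u=0$. A *median* of an interval $D$ is a period of $D$ that leaves weight at most $\omega(D)/2$ on each side. A family of nonempty intervals is *halving* if any two members are disjoint or nested, and $\omega(D')\le\omega(D)/2$ whenever $D'\subsetneq D$. Each period lies in at most $1+\log_2(2T+2)$ members of such a family.

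**Proposition 4.** *Fix a constant $\gamma\ge1$. There are arc costs $c^D\ge0$, computable from $\omega(D)$ and symmetric if $q$ is, with the following property. For each $D$ in a halving family, let $F_D$ be a multiset of arcs with multiplicities at most $2I$ and $c^D(F_D)\le\gamma c^D(u_D)$. Then*
$$\sum_Dq(F_D)=O(\log\nu)\,\Lambda_u.$$

**Proof.** If $T\le I$ or $\Lambda_u=0$, take $c^D=q$. Otherwise take
$$c^D_{ij}=\begin{cases}0&\text{if }I^3q_{ij}\le\omega(D),\\ \min\{q_{ij},2\gamma\omega(D)\}&\text{otherwise.}\end{cases}$$
As $c^D(F_D)\le\gamma\omega(D)$, no arc of $F_D$ has $q_{ij}>2\gamma\omega(D)$. Hence
$$q(F_D)\le\gamma c^D(u_D)+2I\sum\{q_{ij}:I^3q_{ij}\le\omega(D)\}.\tag{3}$$

Fix an arc and a period, and consider the intervals containing that period. Only $O(\log I)$ of them have $q_{ij}/(2\gamma)\le\omega(D)<I^3q_{ij}$. Heavier ones have $c^D_{ij}=0$. Over the lighter ones, $c^D_{ij}$ sums to at most $2q_{ij}$. Thus the first terms of (3) sum to $O(\log I)\Lambda_u$.

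Members with weight in $[y,2y)$ are disjoint, and the horizon has weight $2\Lambda_u$. So at most $4\Lambda_u/y$ members have weight $y$ or more. Taking $y=I^3q_{ij}$ for each arc of positive cost, the second terms sum to at most $2I\cdot I^2\cdot4\Lambda_u/I^3=8\Lambda_u$. ∎

## 3. ARBITRARY CHANGEOVER COSTS

We use Theorem 1.3 of Friggstad and Swamy (2020), which builds on Svensson, Tarnawski and Végh (2020) and Köhne, Traub and Vygen (2020).

> There is a constant $\psi$ with the following property. In an asymmetric metric $c$, let $y$ be a unit flow from $s$ to $s'$, and let $U$ be a set of other nodes. Suppose that $y(\delta^-(S))\ge3/4$ whenever $S$ meets $U$ and avoids $s,s'$. Then an $s$–$s'$ path through $U$ of length at most $\psi c(y)$ can be found in polynomial time.

Their theorem has no nodes outside $U\cup\{s,s'\}$. As in their Lemma 2.3, such nodes are removed by adding a return arc and splitting off, which preserves local connectivities in Eulerian digraphs (Jackson 1988, Frank 1989).

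This path ignores the windows. The key observation is that wherever it visits two demands in the wrong order, the fractional solution pays for a way back.

**Proposition 5.** *Let $R$ be a nonempty set of demands with windows in an interval $D$, let $U$ be their items, and let $c\ge0$ be any arc costs. In polynomial time one can order $U$ as $j_1,\dots,j_n$ and cut this order into consecutive blocks so that:*

a. *No window of a demand of $R$ in a later block precedes the window of a demand of $R$ in an earlier block.*

b. *The $c$-shortest paths from each $j_a$ to $j_{a+1}$, and from the last item of each block to its first, have total length at most $(4\psi+2)\,c(v_D)$.*

**Proof.** Let $\bar c$ be the shortest path metric of $c$, and let $D=[k,m]$. Extend $v_D$ to a unit flow by sending $x_{i,k-1}$ from a new node $s$ to each $i$, and $x_{im}$ from each $i$ to a new node $s'$. Arcs out of $s$ or into $s'$ have length zero, and their reverses have a common large length. By Proposition 3a, the cited theorem gives a path $G=(j_1,\dots,j_n)$ on $U$ with $\bar c(G)\le\psi c(v_D)$.

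*Mark* the arc $(j_a,j_{a+1})$ if some window of an item in $\{j_{a+1},\dots,j_n\}$ precedes some window of an item in $\{j_1,\dots,j_a\}$. Only demands in $R$ are considered. Form a network with two kinds of arcs:

- the arcs of $v_D$, with lower bounds 0 and capacities $2v_D$;
- the arcs of $G$, with capacity 2, and lower bound 1 if marked and 0 otherwise.

By Hoffman's theorem a circulation exists if, for each $S\subseteq N$, the number $g$ of marked arcs entering $S$ is at most the capacity leaving $S$.

**Case 1.** Some arc of $G$ leaves $S$. Since $G$ is a path, at least $\max\{1,g-1\}$ of its arcs do so. Their capacity is at least $g$.

**Case 2.** No arc of $G$ leaves $S$. Then $S\cap U$ is a final segment of $G$, so $g\le1$. If $g=1$, the entering arc is marked, and Proposition 3b gives $2v_D(\delta^+(S))\ge1$.

Thus a circulation exists, of $\bar c$-cost at most $2c(v_D)+2\bar c(G)$. Drop the capacities and compute a cheapest circulation. The lower bounds are integers, so it can be taken integer. Let $F$ consist of its support and $G$. Then
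$$\bar c(F)\le(3\psi+2)\,c(v_D).$$

Define the blocks as the nonempty intersections of $U$ with the strong components of $F$. They are consecutive along $G$ because $G\subseteq F$. Every marked arc lies on a cycle of $F$, so none joins two blocks. This proves a.

Each block has a return path from its last item to its first within its own strong component. These paths share no arc, so their total length is at most $\bar c(F)$. Adding $\bar c(G)$ proves b. ∎

**Theorem 1.** *Under the Wagner–Whitin condition, any solution of the linear relaxation of SET can be rounded in polynomial time to a schedule costing $O(\log\nu)$ times as much.*

**Proof.** We describe a recursive procedure. Given $(D,R)$ as in Proposition 5, it returns a plan that serves $R$ and uses only items of $U$ and periods of $D$. The first call is for $[0,T]$ and all demands.

Take $u=v$ and $\gamma=4\psi+2$ in Proposition 4, and apply Proposition 5 with $c=c^D$. Let $B_1,\dots,B_g$ be the blocks, and let $F_D$ be the multiset of arcs on the paths in part b. There are at most $2I$ paths, each simple, so $F_D$ meets the conditions of Proposition 4.

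Let $\tau_0$ be the first period of $D$. For $a\ge1$, let $\tau_a$ be the latest starting period of a window of a demand of $R$ in $B_1\cup\dots\cup B_a$. These periods are nondecreasing. A window of block $B_a$ starts no later than $\tau_a$. By Proposition 5a, it ends no earlier than $\tau_{a-1}$. Therefore it meets $[\tau_{a-1},\tau_a]$.

Let $m$ be a median of $D$. A *pass* through a block visits all its items in order within one period. Treat the blocks in order. For $B_a$, make a pass in period $\tau_{a-1}$, a pass in period $m$ if $\tau_{a-1}<m<\tau_a$, and a pass in period $\tau_a$.

Any demand of $B_a$ that these passes miss has its window strictly between two consecutive pass periods. For each such gap that contains missed windows of $B_a$, call the procedure on the gap and those demands. Insert the resulting plan between the two passes. Periods remain nondecreasing, and all of $R$ is served.

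To bound the cost, let $\rho_a$ be the $q$-length of the closed walk through $B_a$ contained in $F_D$. A pass costs at most $\rho_a$, and so does a changeover between any two items of $B_a$. Each inserted plan begins and ends in $B_a$. Thus the block needs at most three passes and four connecting changeovers, of total cost at most $7\rho_a$. The changeovers between blocks are paid for by the remaining paths of $F_D$. Apart from its recursive calls, the call therefore costs at most $7q(F_D)$.

The gaps created by a call are pairwise disjoint, and each lies on one side of $m$. Hence the intervals of all calls form a halving family. It has $O(T)$ members, and by Proposition 4 the plan costs $O(\log\nu)\Lambda$. ∎

The proof uses the costs $H$ only to ensure that each $W_r$ is an interval. It therefore also applies when the cost of meeting a demand first falls and then rises with the production period, as with backlogging or hard time windows. In particular, it gives an $O(\log n)$-approximation for the $n$-node metric asymmetric traveling salesman path problem when the precedence constraints form an interval order.

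## 4. SYMMETRIC CHANGEOVER COSTS

Assume now that $q$ is symmetric, and write $q(i,j)$ for $q_{ij}$. Bosman and Olver sample trips from a fixed depot, and connect missed demands to served ones. We follow that strategy, including their division of a window into two parts. The additional task is to construct a moving depot and convert the fractional solution into trips that return to it within one period.

**Proposition 6.** *One can find items $b_0,\dots,b_T$, with $b_0$ the initial item, such that the following holds. Put $\mu_0=0$, $\mu_t=q(b_{t-1},b_t)$ and $\kappa_t=\lambda_t+\mu_t$. Then $\sum_t\mu_t\le4\Lambda$ and*
$$q(i_r,b_t)\le4\kappa(W_r)\qquad\text{for all }r\text{ and all }t\in W_r.\tag{4}$$

**Proof.** Suppose $W_r,W_{r'}\subseteq J$. Let $S$ be the ball about $i_r$ of radius $\theta<q(i_r,i_{r'})$. Adding Proposition 3a for $S$ and its complement gives
$$v_J(\delta^+(S))+v_J(\delta^-(S))\ge1/2.$$
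Integration over $\theta$ yields $q(i_r,i_{r'})\le2\lambda(J)$.

Scan the windows by nondecreasing $\lambda(W_r)$, the dummy window first. Select each one that is disjoint from those already selected. Let $b_t$ be the item of the latest selected window starting at or before $t$. Each period lies in at most two intervals spanned by consecutive selected windows, so $\sum_t\mu_t\le4\Lambda$.

Every $W_r$ meets a selected window $W'$ with $\lambda(W')\le\lambda(W_r)$. In a common period $t'$ we have $q(i_r,b_{t'})\le4\lambda(W_r)$. Adding the movement of $b$ within $W_r$ gives (4). ∎

A *trip* of period $t$ is a probability distribution over connected graphs containing $b_t$. Given a family of trips, let $a_r(t)$ be the sum, over its trips of period $t$, of the probability of containing $i_r$.

We need the following theorem of Bang-Jensen, Frank and Jackson (1995), in the polynomial form of Post and Swamy (2015).

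> Suppose a digraph has rational capacities, and at every node except a root $z$ the entering capacity is at least the leaving capacity. One can compute a distribution over arborescences rooted at $z$ that uses each arc with probability at most its capacity. It contains each node $j$ with probability at least the smaller of 1 and the minimum $z$–$j$ cut value.

**Proposition 7.** *A randomized polynomial algorithm constructs a family of trips, of expected total length $O(\Lambda)$, that always satisfies $a_r(W_r)\ge3/4$ for every $r$.*

**Proof.** In each period $t$, include the trip that joins $b_t$ to all items at distance zero.

Call a power of two $\rho$ a *scale* if some distance lies in $[\rho,2\rho)$. Lay the periods along a line as half-open segments of lengths $\kappa_t$. For each scale, take a uniformly shifted grid of spacing $\rho/8$. Period $t$ is hit by this grid with probability at most $8\kappa_t/\rho$.

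The *cells* of the scale are the single periods that are hit and the maximal runs of periods that are not. A cell $J$ of the second kind has $\kappa(J)\le\rho/8$. In every cell $J=[k,m]$ we have $q(b_k,b_t)\le\rho/8$ for $t\in J$.

*Construction.* For a cell $J=[k,m]$ of scale $\rho$, let
$$A=\{j:\rho/2<q(b_k,j)<3\rho\}.$$
Call $j$ a *target* if $7\rho/8\le q(b_k,j)\le17\rho/8$. Build a digraph on $A\cup\{z\}$ from the arcs of $v_J$ with heads in $A$, replacing tails outside $A$ by $z$. Add an *initial arc* $(z,j)$ of capacity $x_{j,k-1}$ for each $j\in A$.

Flow conservation gives the hypothesis of the cited theorem. By (2), a random arborescence contains any $i_r\in A$ with probability at least $w_r(J)$. Discard the branches at $z$ that contain no target. Join the first item of every other branch to $b_k$, at cost less than $3\rho$.

If a retained branch does not begin with an initial arc, it leads from outside $A$ to a target. Its length, measured from the original tail, is then at least $3\rho/8$. The resulting tree thus has expected length at most
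$$9\sum_{j\in A}\sum_{i}\sum_{t\in J}q_{ij}v_{ijt}+3\rho\,x_{k-1}(A).\tag{5}$$
Create two trips from this tree, one in period $k$ and one in period $m$. The second adds the edge $b_kb_m$, or is just $\{b_m\}$ when no branch is retained. This at most doubles its length.

*Cost.* Fix $t$ and $j$. If $j\in A$ for a cell containing $t$, then $3\rho/8<q(b_t,j)<25\rho/8$. This holds for at most four scales, so the first terms of (5) sum to at most $36\Lambda$.

A cell starts at $k\ge1$ with probability at most $8(\kappa_{k-1}+\kappa_k)/\rho$. For fixed $k$, an item lies in $A$ for at most three scales. For $k=0$ we have $x_{-1}(A)=0$. Hence the second terms have expected sum at most $72\sum_k(\kappa_{k-1}+\kappa_k)=O(\Lambda)$.

*Coverage.* If $q(i_r,b_t)=0$ for some $t\in W_r$, the zero-length trip suffices. Otherwise, for each $t\in W_r$, take the scale with $q(i_r,b_t)\in[\rho,2\rho)$ and its cell $J\ni t$. Then $i_r$ is a target.

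If $J$ is of the second kind, it cannot contain $W_r$, since (4) would give $q(i_r,b_t)\le\rho/2$. For either kind, $W_r$ therefore contains an end of $J$. The corresponding trip contributes at least $w_r(J)$ to $a_r(W_r)$. These cells cover $W_r$, so $a_r(W_r)\ge w_r(W_r)\ge3/4$. ∎

**Theorem 2.** *If $q$ is symmetric and the Wagner–Whitin condition holds, any solution of the linear relaxation of SET can be rounded in randomized polynomial time to a schedule whose expected cost is $O(\log\log\nu)$ times as much.*

**Proof.** Fix the trips. Let $u_t$ give the expected number of uses of each edge by the trips of period $t$, plus one use of $b_{t-1}b_t$ when $t\ge1$. Then $\Lambda_u$ has expectation $O(\Lambda)$.

Split $[0,T]$ recursively by deleting a median for the weights defined by $u$. This gives a halving family. For an interval $W$, let $D(W)$ be the smallest member containing it. The median of $D(W)$ lies in $W$.

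*Cores.* Let $m$ be the median of $D(W_r)$. One of the two parts of $W_r$ having $m$ as an endpoint has $a_r$-weight at least $3/8$. Suppose it is the left part $[k,m]$; the right part is treated symmetrically. Choose $t$ so that $[k,t]$ and $[t,m]$ both have weight at least $3/16$.

Put $D_r=D([k,t])$, with median $m'$, and call $C_r=[m',m]$ the *core* of $r$. Then
$$C_r\subseteq W_r,\qquad a_r(C_r)\ge3/16,\qquad a_r(D_r)\ge3/16.$$
Group the demands by $D_r$ and by side. The cores in a group share the endpoint $m'$ and are nested. They take $O(\log T)$ distinct values, because $m$ is the median of $D_r$ or of one of its ancestors.

*Trees.* Fix a member $D$ with median $m'$. Consider a cut separating $b_{m'}$ from an item $i_r$ with $D_r=D$. Either the path of the $b_t$, $t\in D$, crosses the cut, or every trip of $D$ that reaches $i_r$ does. In both cases $u_D$ has value at least $3/16$ on the cut.

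The cut relaxation of the Steiner tree problem has gap at most 2 (Goemans and Bertsimas 1993). So there is a tree $F_D$ containing $b_{m'}$ and all these items, with $c^D(F_D)\le\frac{32}3c^D(u_D)$. Proposition 4 gives $\sum_Dq(F_D)=O(\log\nu)\Lambda_u$.

*Parents.* In each group, process the demands in batches of equal core, the smallest core first. Within a batch, repeatedly take the demand nearest to those already processed or to $b_{m'}$. Make that nearest demand, or $b_{m'}$, its *parent*.

This is Prim's algorithm, so the parent edges of one batch cost at most $2q(F_D)$. It is also the greedy online Steiner algorithm, so all parent edges of the group cost $O(\log I)\,q(F_D)$ (Imase and Waxman 1991). A group therefore costs $O(\log\nu)\,q(F_D)$, and all parent edges together cost $O(\log^2\nu)\Lambda_u$.

*The plan.* Begin with the visits $(b_t,t)$. Draw each trip $K$ times independently, and insert each outcome as a round trip in its period. A demand is missed throughout its core with probability at most $e^{-3K/16}$.

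Now take the demands of each group in the order above. If $r$ was missed in its core, insert a round trip to $i_r$ at the visit serving its parent within the parent's core. If the parent is $b_{m'}$, use the visit $(b_{m'},m')$. Since the cores are nested, this serves $r$ within $C_r$.

The expected cost is
$$O\big(K+e^{-3K/16}\log^2\nu\big)\Lambda.$$
Taking $K=\lceil11\ln\ln\nu\rceil$ completes the proof. ∎

## 5. TWO LOWER BOUNDS

First, the Wagner–Whitin condition cannot simply be dropped.

**Proposition 8.** *With arbitrary nonnegative production costs, approximation within $\min\{I,T\}^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$, even if $q$ is symmetric.*

**Proof.** Satisfiability is NP-complete when each clause has only positive or only negative literals (Gold 1978). Take such a formula with $n\ge2$ variables, and let $K=n^{\lceil2/\varepsilon\rceil}$. The periods are the pairs $(a,j)$ with $1\le a\le n$ and $1\le j\le K$, in lexicographic order.

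For every clause $C$ and every $j$ there is an item with unit demand in the last period. Its production cost is 0 in the periods $(a,j)$ for which variable $a$ occurs in $C$, and $K$ in all other periods. Storage is free. A changeover costs 1 between clauses of opposite sign, and 0 otherwise.

Given a satisfying assignment, stay with the positive items during the periods of true variables and with the negative items otherwise. This costs at most $n$.

Conversely, suppose a schedule costs less than $K$. Every item is then set up in one of its free periods. For some $j$, none of the periods $(1,j),\dots,(n,j)$ contains a paid changeover. The signs of the setups in those periods satisfy the formula. Finally, $K/n>T^{1-\varepsilon}$. ∎

Second, the bound of Theorem 1 cannot be made constant. The construction uses lines with strictly convex directions, a device used by Hesse (2003) to force unique paths.

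**Proposition 9.** *There are arbitrarily large instances with Wagner–Whitin costs and $q_{ij}\in\{0,1\}$ on which SET has integrality gap $\Omega(\log\log IT)$.*

**Proof.** Fix an integer $\beta\ge1$ and set
$$\eta=4^{-\beta},\qquad L=16\beta/\eta,\qquad M=4L+1,\qquad P=4\beta^2M^L.$$

*Tests.* A *position* $s\in[1,M^L-1]$ has *level* $h$ if $M^{L-h}$ is the largest power of $M$ dividing it. The $M-1$ positions of level $h$ between consecutive multiples of $M^{L-h+1}$ form a *stretch*. There are $M^{h-1}$ stretches of level $h$.

Let $X=\mathbb Z_P^2\times\{1,\dots,2\beta\}$. The *line* $(a,k)\in X$ occupies the point $a+s(k,k^2)$ at position $s$. For each position and point, choose $\beta$ of the $2\beta$ lines there, uniformly and independently. Call the chosen set a *test*. The tests can be fixed so that:

(∗) For every $Y\subseteq X$ with $|Y|\le|X|/4$, every stretch has at least $\eta(M-1)P^2/4$ tests disjoint from $Y$.

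Indeed, at each position at least half the points carry at most $\beta$ lines of $Y$. The test at such a point misses $Y$ with probability at least $\eta$. By the Chernoff bound, (∗) fails for a given set and stretch with probability at most
$$\exp(-\eta(M-1)P^2/16)=e^{-2|X|}.$$
There are fewer than $2^{|X|}|X|$ such pairs, so a good choice exists.

*The instance.* Call the elements of $X^L$ *tracks*. The periods are also the elements of $X^L$, ordered lexicographically with coordinate $L$ most significant. Thus $T=|X|^L$.

An item is specified by a test at a position of level $h$, together with lines $\xi_j$ for all $j\ne h$. It *contains* the $\beta$ tracks that have these coordinates and whose coordinate $h$ lies in the test. Its window is the interval of periods $t$ with $t_j=\xi_j$ for all $j>h$. It has unit demand at the end of this window. Carrying it into the window costs $T$, and its other storage costs are zero.

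An extra item 0 is the initial setup. It has unit demand and storage cost $T$ in every period. Production is free.

Let $i\prec j$ if $i$ has an earlier position than $j$ and they share a track. Close this relation transitively, and let $i\prec0$ for all $i\ne0$. For $i\neq j$, put $q_{ij}=0$ if $i\prec j$ and $q_{ij}=1$ otherwise. The triangle inequality holds by transitivity.

*A fractional solution.* In period $t$, send flow $1/\beta$ from item 0 through the items containing track $t$, in order of position, and back to 0. Produce $1/\beta$ of each of these items, and produce item 0 as demanded. Inequality (2) is immediate when $0\in S$. Otherwise each period contributing $1/\beta$ to its left side sends at least $1/\beta$ into $S$. The cost is at most $T/\beta$.

*Chains.* Suppose a schedule costs at most $T/16$. It visits every item within its window, and item 0 in every period. Consider the maximal runs of nonzero items joined by free changeovers. Each is entered at cost 1 and spans at most two periods. So the items are served by at most $T/8$ chains of $\prec$, each lying within one period.

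By the definition of $\prec$, a chain determines tracks $\xi(0),\dots,\xi(M^L-1)$ with two properties. Its item at position $s$, if any, contains $\xi(s)$. Also, $\xi(s-1)$ and $\xi(s)$ are equal or lie in a common item at position $s$. Thus coordinate $h$ changes only at positions of level $h$, and only to a line through the same point.

For a chain in period $t$, put $A_h=\{s:\xi_h(s)=t_h\}$. We claim that $A_h$ is an interval. Let $s<s'$ belong to it. Let $k$ be the direction of $t_h$, and let $k_y$ be that of $\xi_h(y)$. Then
$$\sum_{y=s}^{s'-1}(k_y,k_y^2)\equiv(s'-s)(k,k^2)\pmod P.$$
All entries are less than $P$, so equality holds in the integers. Hence $\sum_y(k_y-k)^2=0$, and the chain stays on $t_h$. This proves the claim.

If the chain serves an item of level $h$ at position $s$, then $s\in A_j$ for every $j>h$. Call this service *exceptional* if $s\notin A_h$. The sets
$$E_h=\Big(\bigcap_{j>h}A_j\Big)\setminus A_h$$
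are pairwise disjoint, and each is a union of at most two intervals. Give items of level $h$ weight $M^{-h}$. The weight served exceptionally by one chain is at most
$$\sum_h\big(|E_h|/M^L+2M^{-h}\big)\le2.\tag{6}$$

*Counting.* Fix a stretch of level $h$. On it, the coordinates $\xi_1,\dots,\xi_{h-1}$ of each chain are constant. Associate with the chain the track $(\xi_1,\dots,\xi_{h-1},t_h,\dots,t_L)$. Every item of the stretch that the chain serves unexceptionally contains this track.

There are at most $T/8$ associated tracks. So for at least half of the $|X|^{L-1}$ choices of the coordinates other than $h$, at most $|X|/4$ associated tracks have those coordinates. By (∗), at least $|X|^{L-1}\eta(M-1)P^2/8$ items of the stretch must be served exceptionally.

Summing over stretches, level $h$ requires exceptional weight at least $\eta T/(32\beta)$. All levels together require at least $T/2$. By (6), the chains supply at most $T/4$, a contradiction.

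The gap is therefore at least $\beta/16$. Since $I\le M^LT+1$, we have $\log(IT)=2^{O(\beta)}$, and the proposition follows. ∎

The exact order of the gap for asymmetric costs, between Proposition 9 and Theorem 1, remains open. The constants in both rounding algorithms are large, and we have not tested the inequalities (2) computationally.
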